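\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{klemma}{Key Lemma}
\newtheorem{observation}{Observation}
\newcommand{\wl}[1]{\mathsf{#1\text{-}WL}}
\newcommand{\ign}[1]{\mathsf{#1\text{-}IGN}}
\newcommand{\igns}[1]{\mathsf{#1\text{-}IGN}\text{s}}
\newcommand{\Rg}{R^{\mathrm{gr}}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{The speed-up of $k$th-order invariant graph networks\\ over Weisfeiler-Leman}
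\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant graph networks of order $k$ ($\igns{k}$) distinguish the same graphs as the
$k$-dimensional Weisfeiler-Leman test ($\wl{k}$), and $d$ layers can be simulated by $(k-1)d$
rounds. We ask how far the factor $k-1$ can be lowered. The answer depends on how the depth
compares with the number $n$ of vertices, and it is a staircase. For $d=n^\alpha$ with $\alpha<1$,
the factor $k-1$ is optimal. For $1<\alpha<k-2$, away from the jumps, the optimal factor is
$k-1-\lfloor\min\{2\alpha,(k+\alpha)/2\}\rfloor$. In particular, it falls from $k-1$ directly to
$k-3$. We prove this for inputs given by relations of arity at most $k$, except on one interval of
length $1/2$ when $k\equiv2\pmod 3$. The upper bounds apply to graphs, and graphs attain them for
$\alpha<1$ and for $\alpha>k/3$ outside that interval.
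\end{abstract}

\section{Introduction}\label{sec:introduction}
The $k$th-order invariant graph networks ($\igns{k}$) of \citet{maron2019a} alternate permutation
equivariant linear maps on $k$th-order tensors with pointwise activations. \citet{maron2019b}
proved that they can simulate the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$).\footnote{We
use the convention in which $\wl{k}$ corresponds to $k$ variables. The cited papers on iteration
numbers call this test $(k-1)$-WL, and we have translated their results.} The converse is due to
\citet{chen2020} for $k=2$ and to \citet{geerts2020} for all $k$. Another proof, by means of tensor
languages, was given by \citet{geerts2022}.

The two formalisms need not be equally fast. A round of $\wl{k}$ aggregates over one entry of a
$k$-tuple, while a layer may aggregate over many entries at once. Accordingly, \citet{geerts2020}
spends $k-1$ rounds on each layer, and points out that $\igns{k}$ might therefore be $k-1$ times
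faster than $\wl{k}$. Whether they are matters most on inputs that require many rounds.

Much is now known about such inputs. On $n$ vertices and for $k\geq3$, $\wl{k}$ stabilises within
$O(n^{k-2})$ rounds \citep{doring2026}, which improves on bounds of \citet{lichter2019} and
\citet{grohe2023a} by a logarithmic factor. After a series of lower bounds
\citep{furer2001,berkholz2016,grohe2023a,grohe2023b}, this was shown to be tight by
\citet{curticapean2026}. Trade-offs between dimension and rounds were obtained by
\citet{derezende2024}. These results determine the number of rounds up to factors that depend on
$k$. They therefore do not separate layers from rounds, and we are not aware of an earlier
improvement of the factor $k-1$.

In this paper we determine the best factor as a function of the depth $d=n^\alpha$. For $k=7$, for
instance, the worst-case number of rounds per layer tends to the following values.
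\begin{center}
\begin{tabular}{c|ccccc}
$\alpha$ & $(0,1)$ & $(1,\frac32)$ & $(\frac32,2)$ & $(2,3)$ & $(3,5)$\\ \hline
rounds per layer & $6$ & $4$ & $3$ & $2$ & $1$
\end{tabular}
\end{center}
The factor $k-1$ is attained by graphs with only $O(d)$ vertices. Once $d$ exceeds $n$ by a
polylogarithmic factor, it can be replaced by $k-3+o(1)$, for every $k\geq 3$. Thus $\igns{4}$ can be
three times faster than $\wl{4}$ at sublinear depth, and have asymptotically no advantage at depth
$n^{1+\varepsilon}$. Two cases remain undecided. For $1<\alpha<k/3$ our matching examples are in
general relational structures and not graphs. For $k\equiv2\pmod3$ there is one short interval on
which our bounds differ by one.

The proofs build on several earlier ideas. The upper bound follows chains of matrix algebras, as
do \citet{lichter2019}, \citet{grohe2023a} and \citet{doring2026}. The steps at half-integers need
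an additional argument, modelled on the use of Kikuchi matrices for parity constraints of odd
arity \citep{guruswami2022}. The examples are parity constructions in the tradition of
\citet{cai1992}. One of them is shrunk by identifying variables, in the spirit of
\citet{razborov2016}, \citet{berkholz2016} and \citet{grohe2023b}. The other runs a binary counter
protected by a code. A counter with one checksum is also the basis of the lower bound of
\citet{curticapean2026}, in which a step takes some constant number of rounds. We need to control
this constant exactly, so that a step takes one layer but a prescribed number of rounds.

\paragraph{Structure of the paper.}
Section~\ref{sec:background} recalls $\wl{k}$, its pebble game and $\igns{k}$.
Section~\ref{sec:speedup} states and proves the main result, and Section~\ref{sec:conclude} lists
what is left open.

\section{Background}\label{sec:background}
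We fix $k\geq3$ and write $[n]:=\{1,\ldots,n\}$. Hidden constants may depend on $k$ and on the
exponent $\alpha$. A \emph{structure} $G$ is a finite set $V(G)$ with finitely many relations of
arity at most $k$. Graphs are always vertex-coloured, and are regarded as structures. Two
structures that are being compared have the same relation symbols and the same number of vertices.

\subsection{Weisfeiler-Leman}
In round $0$, $\wl{k}$ colours each $\bar v\in V(G)^k$ by its isomorphism type. The colour of
$\bar v$ in round $t+1$ consists of its colour in round $t$ and, for each $i\in[k]$, the multiset of
round-$t$ colours of the tuples that agree with $\bar v$ outside entry $i$. The test distinguishes
$G$ and $H$ in round $t$ if their multisets of round-$t$ colours differ.

\subsection{The pebble game}
The bijective game uses $k$ pairs of pebbles, initially off the structures. In a move, Spoiler lifts
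a pair, Duplicator names a bijection $V(G)\to V(H)$, and Spoiler places the pair on a vertex and its
image. Duplicator survives as long as the pebbles define a partial isomorphism. We use the following
standard fact \citep{cai1992,hella1996}: \emph{if Duplicator can survive $t+k$ moves, then $\wl{k}$
does not distinguish $G$ and $H$ in round $t$.} Indeed, the number of tuples with a given
round-$t$ colour is expressible in $k$-variable counting logic with quantifier rank $t+k$.

\subsection{Invariant graph networks}
The input of a $\ign{k}$ is the one-hot encoding of the round-$0$ colouring. We view each channel as
a real function on $k$-tuples. For an equality pattern $\mu$ of $2k$-tuples, let
$L_\mu f(\bar v):=\sum_{\bar v':(\bar v,\bar v')\in\mu}f(\bar v')$. A layer computes each new channel
as a linear combination of functions $L_\mu f$, with $f$ an old channel, adds a bias depending on the
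equality pattern of $\bar v$, and applies an activation pointwise. After the last layer, each
channel is summed over the tuples of each equality pattern, and an MLP is applied to the sums. We do
not restrict the width or the activation.

It is convenient to describe both formalisms by algebras of complex functions on
$V(G)^k\sqcup V(H)^k$, under pointwise multiplication \citep[cf.][]{geerts2022}. For $I\subseteq[k]$,
let $\Sigma_If(\bar v)$ be the sum of $f$ over all tuples that agree with $\bar v$ outside $I$. Let
$\cW_0=\cE_0$ consist of the functions that depend only on the isomorphism type. Then
\begin{align*}
\cW_{t+1}&\text{ is generated by the }\Sigma_If\text{ with }f\in\cW_t\text{ and }|I|\leq1,\\
\cE_{m+1}&\text{ is generated by the }\Sigma_If\text{ with }f\in\cE_m\text{ and }I\subseteq[k].
\end{align*}
Each of these algebras consists of all functions that are constant on the classes of some
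partition. For $\cW_t$ this is the partition into round-$t$ colours. We say that an algebra
\emph{separates} $G$ and $H$ if one of its members has different sums over $V(G)^k$ and $V(H)^k$. So
$\wl{k}$ distinguishes $G$ and $H$ in round $t$ if and only if $\cW_t$ separates them.

\begin{observation}\label{obs:algebras}
Each $\cE_m$ is closed under permuting and identifying arguments. Some $\ign{k}$ with at most $d$
layers distinguishes $G$ and $H$ if and only if $\cE_d$ separates them.
\end{observation}
\begin{proof}
Closure under permutations holds by symmetry. Consider the substitution $x_i:=x_{i'}$ in a generator
$\Sigma_If$. If $i\in I$, it has no effect. If $i,i'\notin I$, it commutes with $\Sigma_I$ and we use
induction. If $i\notin I$ and $i'\in I$, it acts like the transposition of $i$ and $i'$.

By inclusion-exclusion, $L_\mu$ is a linear combination of maps that impose only equalities on
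$(\bar v,\bar v')$. Such a map identifies arguments of $f$, sums over some of them, replaces the others
by entries of $\bar v$, and multiplies by equalities between entries of $\bar v$. It thus sends $\cE_m$
into $\cE_{m+1}$. Activations preserve being constant on classes, so the channels of layer $m$ lie in
$\cE_m$. This proves the ``only if'' direction.

Conversely, suppose that the channels of layer $m$ span $\cE_m$, as they do for $m=0$. A generic real
linear combination $g$ of the $\Sigma_If$, with $f$ a channel, takes distinct values
$g_1<\cdots<g_r$ on the classes of $\cE_{m+1}$. Take $g_0<g_1$. The functions
$\mathsf{ReLU}(g-g_{i-1})$ for $i\in[r]$ are computed by one layer, and they span $\cE_{m+1}$ by
triangularity. Hence some network can output the sum of any real member of $\cE_d$.
\end{proof}

A function of fewer than $k$ arguments is regarded as one that ignores the others. We will use
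Observation~\ref{obs:algebras} in the following form.
\begin{equation}
\parbox{0.82\textwidth}{A product of members of $\cE_m$, written with at most $k$ variables in total
and summed over some of them, belongs to $\cE_{m+1}$.}\tag{$\dagger$}\label{eq:rule}
\end{equation}

\section{The speed-up of $\igns{k}$}\label{sec:speedup}
Consider all pairs of structures with at most $n$ vertices that some $\ign{k}$ with at most $d$ layers
distinguishes. Let $R_k(n,d)$ be the least $t$ such that $\wl{k}$ distinguishes all these pairs in
round $t$. Define $\Rg_k(n,d)\leq R_k(n,d)$ in the same way for undirected graphs. The bound of
\citet{geerts2020} reads $\Rg_k(n,d)\leq(k-1)d$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\alpha<k-2$ with $2\alpha\notin\Zb$, let $d=\lfloor n^\alpha\rfloor$, and put
\[
\sigma:=\begin{cases}k-1&\text{if }\alpha<1,\\
k-1-\bigl\lfloor\min\{2\alpha,\frac{k+\alpha}2\}\bigr\rfloor&\text{if }\alpha>1.\end{cases}
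\]
Call $\alpha$ exceptional if $k\equiv2\pmod3$ and $\frac{2k-1}6<\alpha<\frac{k+1}3$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] If $\alpha$ is not exceptional, then $R_k(n,d)=(\sigma+o(1))d$.
\item[(b)] If in addition $\alpha<1$ or $\alpha>k/3$, then $\Rg_k(n,d)=(\sigma+o(1))d$.
\item[(c)] If $\alpha$ is exceptional, then $(\sigma-o(1))d\leq R_k(n,d)\leq(\sigma+1+o(1))d$.
\end{enumerate}
\end{theorem}

The theorem follows from three lemmas, each valid for all depths in its range. The steps of the
staircase are located at the exponents
\[
\theta_s:=\max\{1,\ s/2,\ 2s-k\},\qquad 1\leq s\leq k-1.
\]

\begin{lemma}\label{lem:upper}
We have $R_k(n,d)\leq(k-1)d+k$ and, for $1\leq s\leq k-1$,
\[
R_k(n,d)\leq(k-s-1)d+O(n^{\theta_s}\log^3n),
\]
where $\theta_s$ is to be replaced by $\theta_s+\frac12$ if $2k=3s+1$.
\end{lemma}

\begin{lemma}\label{lem:layered}
Let $1\leq s\leq k-2$ and $0<\alpha<s/2$. There is a $c>0$ such that, for large $n$,
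$R_k(n,d)\geq(k-s)(d-1)$ whenever $d\leq cn^\alpha$, and $\Rg_k(n,d)\geq(k-s)(d-1)$ whenever
$d\leq cn$.
\end{lemma}

\begin{lemma}\label{lem:counter}
Let $k/2<s\leq k-1$. There is a $c>0$ such that, for large $n$, $\Rg_k(n,d)\geq(k-s)(d-1)$ whenever
$d\leq c(n/\log n)^{2s-k}$.
\end{lemma}

For $s=k-1$, Lemmas~\ref{lem:upper} and~\ref{lem:counter} amount to the known bounds on the iteration
number, up to logarithms, and we claim no novelty for that case.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be least with $\theta_s>\alpha$. It exists because $\theta_{k-1}=k-2$, and $\sigma=k-s$.

If $\alpha<1$, then $s=1$, and Lemmas~\ref{lem:upper} and~\ref{lem:layered} give the result for graphs
and for structures. Let $\alpha>1$. If $\alpha<2s-k$, then Lemma~\ref{lem:counter} gives the lower bound
on graphs. This is the case when $\alpha>k/3$ and when $s=k-1$. Otherwise $\alpha<s/2$, and we apply
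Lemma~\ref{lem:layered} with a slightly larger exponent.

For the upper bound, note that $\theta_{s-1}<\alpha$ because $2\alpha\notin\Zb$. Lemma~\ref{lem:upper} for
$s-1$ gives $(k-s)d+o(d)$, unless $2k=3(s-1)+1$ and $\alpha<\theta_{s-1}+\frac12$. In that case
$\theta_{s-1}=\frac{2k-1}6$, so $\alpha$ is exceptional, and we apply the lemma for $s-2$.
\end{proof}

Here is the idea behind the lemmas. A layer gains $k-s$ rounds by summing over $k-s$ entries, and what
it learns in this way is a function of the remaining $s$ entries. There are only so many occasions
on which something new can be learnt about $s$-tuples. Once these are used up, only sums over fewer
entries make progress. The number of occasions is about $n^{\theta_s}$, well below the trivial bound
$n^s$, and the factor $k-2$ is skipped because $\theta_1=\theta_2$. In the examples, a parity is handed
from $s$-tuple to $s$-tuple through constraints that can only be seen with all $k$ pebbles.
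Successive constraints overlap in $s$ places, so $\wl{k}$ has to move $k-s$ pebbles for each layer.

\subsection{Proof of Lemma~\ref{lem:upper}}
Let $\cE_m^s$ consist of the members of $\cE_m$ that depend only on their first $s$ arguments. The
following bound is proved in Section~\ref{subsec:key}.

\begin{klemma}
Let $1\leq s\leq k-1$, and restrict all functions to a single structure with at most $n$ vertices. The
number of $m$ with $\cE^s_{m+1}\neq\cE^s_m$ is $O(n^{\theta_s}\log^3n)$, where $\theta_s$ is to be
replaced by $\theta_s+\frac12$ if $2k=3s+1$.
\end{klemma}

Let $d'\leq d$ be least such that $\cE_{d'}$ separates $G$ and $H$. For $m<d'$, a function $f\in\cE_m$
that vanishes on $G$ also vanishes on $H$, since $|f|^2$ has the same sum on both. So, for $m+1<d'$, the
equality $\cE_{m+1}^s=\cE_m^s$ holds on both structures together as soon as it holds on $G$. It thus
fails for at most $N+1$ values $m<d'$, where $N$ is the number bounded in the Key Lemma. For $s=0$ we can
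take $N=0$.

Suppose that $\cE_m\subseteq\cW_t$. Then always $\cE_{m+1}\subseteq\cW_{t+k}$. If $\cE_{m+1}^s=\cE_m^s$,
then even $\cE_{m+1}\subseteq\cW_{t+k-s-1}$. Indeed, a generator $\Sigma_If$ with $|I|\geq k-s$ depends on
at most $s$ arguments, so it already lies in $\cE_m$. Every other generator lies in $\cW_{t+|I|}$. It
follows that $\cE_{d'}\subseteq\cW_t$ for $t=(k-s-1)d+k(N+1)$.\qed

\subsection{Parity systems}\label{subsec:systems}
Both families of examples come from the following construction. A \emph{system} consists of a finite
vector space $U$ over $\Fb_2$, a set of \emph{cells} $a$, each with a subspace $U_a\subseteq U$, and a set
of \emph{gates}. A gate $\gamma$ of arity $r\leq k$ has
\begin{itemize}
\item $r$ pairwise disjoint non-empty sets of cells, called its \emph{slots};
\item for each $i\in[r]$, a \emph{port} $u_{\gamma,i}$ that lies in $U_a$ for every cell $a$ of slot $i$;
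\item a \emph{charge} $b_\gamma\in\Fb_2$, which is $0$ if $r=1$.
\end{itemize}
We put $u_\gamma:=\sum_iu_{\gamma,i}$ and, for a set $B$ of cells, $U_B:=\sum_{a\in B}U_a$. The set $B$
\emph{fills} $\gamma$ if it meets all slots of $\gamma$.

We encode a system in one of two ways. In both, every vertex lies over a cell and is coloured by it.

The \emph{relational encoding} is used only when $U=\bigoplus_aU_a$. The vertices over $a$ are the linear
functionals $f$ on $U_a$. Each gate $\gamma$ gives a relation, consisting of the tuples
$(f_1,\ldots,f_r)$ with $f_i$ over slot $i$ and
\begin{equation}
\textstyle\sum_if_i(u_{\gamma,i})=b_\gamma.\label{eq:gate}
\end{equation}

The \emph{graph encoding} uses a variable $y_{\gamma,\{i,i'\}}$ over $\Fb_2$ for each gate $\gamma$ and each
pair of its slots. A vertex over $a$ consists of a functional $f$ on $U_a$ and, whenever $a$ is in slot $i$
of a gate $\gamma$, values for the $y_{\gamma,\{i,i'\}}$ such that
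\begin{equation}
\textstyle\sum_{i'\neq i}y_{\gamma,\{i,i'\}}=f(u_{\gamma,i})+[i=1]\,b_\gamma.\label{eq:slot}
\end{equation}
Vertices over distinct cells $a,a'$ are adjacent if their functionals agree on $U_a\cap U_{a'}$ and they
agree on all common variables. If the spaces $U_a$ have bounded dimension and each cell is in boundedly many
slots, there are $O(1)$ vertices per cell.

A tuple with one vertex over each slot of $\gamma$ is \emph{consistent} if it is in the relation of $\gamma$,
or if it is a clique, respectively. Summing~\eqref{eq:slot} shows that consistent tuples
satisfy~\eqref{eq:gate} in both encodings.

Let $H$ encode the system, and let $G$ encode the same system with all charges set to $0$. The vertices of $G$
over a cell form a vector space, and those of $H$ form a coset of it. Tuples of zero vertices of $G$ are
consistent.

In the \emph{cell game}, a position is a set $B$ of at most $k$ cells together with a functional $\varphi$ on
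$U_B$. Initially $B=\emptyset$. In a move, Spoiler picks $B_0\subseteq B$ with $|B_0|<k$ and a cell $a$, and
replaces $B$ by $B_0\cup\{a\}$. Duplicator must extend $\varphi|_{U_{B_0}}$ to the new $U_B$ in such a way that
$\varphi(u_\gamma)=b_\gamma$ for all gates $\gamma$ filled by $B$.

\begin{observation}\label{obs:game}
If Duplicator can survive $t+k-1$ moves of the cell game, then $\wl{k}$ needs at least $t$ rounds to
distinguish $G$ and $H$.
\end{observation}
\begin{proof}
We transfer her strategy to the bijective game, with $B$ the set of pebbled cells. For each $a\in B$ she keeps
a vertex $w_a$ of $H$ over $a$ whose functional is $\varphi|_{U_a}$. In the graph encoding, these vertices are
to be pairwise adjacent. Each pebbled vertex $v$ of $G$ over $a$ is matched with $v+w_a$, and this is a partial
isomorphism.

When Spoiler lifts a pair, let $B_0$ be the set of cells that remain pebbled. For every cell $a\notin B_0$,
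Duplicator computes her answer $\varphi$ to $a$ and a suitable $w_a$. Her bijection is $v\mapsto v+w_a$ over each
cell $a$.

It remains to find the variables of $w_a$ in the graph encoding. Let $a$ be in slot $i$ of $\gamma$. If a cell of
$B_0$ is in the same slot, she copies its values. If not, $y_{\gamma,\{i,i'\}}$ is prescribed exactly for the
slots $i'$ that meet $B_0$. If one of these variables is not prescribed, it can be used to
satisfy~\eqref{eq:slot}. Otherwise $B_0\cup\{a\}$ fills $\gamma$, and~\eqref{eq:slot} follows from the equations
of the other slots together with $\varphi(u_\gamma)=b_\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layered}}
Put $j:=k-s\geq2$.

\paragraph{The system.}
The \emph{positions} are the integers in $[dj+k-1]$. For $0\leq\ell\leq d$ and $r\in[j]$, let
\begin{align*}
C_\ell&:=\{\ell j+1,\ldots,\ell j+k-1\},\\
S_{\ell,r}&:=\{\ell j+1,\ldots,\ell j+s-1\}\cup\{\ell j+s-1+r\},\\
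I_{\ell,r}&:=C_{\ell-1}\cup\{\ell j+s-1+r\}\qquad(\ell\geq1).
\end{align*}
Then $C_\ell=\bigcup_rS_{\ell,r}$ and $|I_{\ell,r}|=k$. The sets $S_{\ell',r'}$ contained in $I_{\ell,r}$ are
precisely $S_{\ell,r}$ and the $j$ sets with $\ell'=\ell-1$.

The \emph{type} of $(\ell,r)$ is $(\ell\bmod 3k,\,r)$, so there are $3kj$ types. Put
$K:=3kj\lceil k/(s-2\alpha)\rceil$. We need a map $\eta$ from positions to a set of $N$ cells such that, for
every $m\in[2K+1]$ and every set $Y$ of positions covered by $m$ intervals of length $3k$,
\begin{equation}
|Y|-|\eta(Y)|\leq\alpha(m-1).\label{eq:sparse}
\end{equation}
In particular, $\eta$ is injective on each such interval.

For the claim about graphs we take $\eta$ injective, with $N=O(d)$. For the claim about structures, let $N$ be
large and $d\leq N^\alpha$, and choose $\eta$ uniformly at random. The left side of~\eqref{eq:sparse} is monotone
in $Y$, so we need one bad event for each choice of $m$ intervals. It involves $O(1)$ positions and has probability
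$O(N^{-\lfloor\alpha(m-1)\rfloor-1})$. Each position is involved in $O(N^{\alpha(m-1)})$ events with $m$ intervals.
Hence the events that share a position with a given event have total probability $o(1)$. By the Lov\'asz local
lemma, in the form that requires this total to be at most $1/4$ \citep{molloy2002}, a suitable $\eta$ exists.

Let $U:=\bigoplus_aU_a$, where $U_a$ has one basis vector for each type. The \emph{state} $z_{\ell,r}$, of level
$\ell$, is the sum over $p\in S_{\ell,r}$ of the basis vector of $U_{\eta(p)}$ for the type of $(\ell,r)$. The
gates are as follows.
\begin{center}
\begin{tabular}{llll}
gate & cells & $u_\gamma$ & charge\\ \hline
source $r$ & $\eta(S_{0,r})$ & $z_{0,r}$ & $0$\\
inner $(\ell,r)$, $\ell\geq1$ & $\eta(I_{\ell,r})$ & $z_{\ell,r}+\sum_{r'}z_{\ell-1,r'}$ & $0$\\
top & $\eta(C_d)$ & $\sum_rz_{d,r}$ & $1$
\end{tabular}
\end{center}
Each slot is a single cell $a$, and its port is the component of $u_\gamma$ in $U_a$. This component is non-zero.
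We use the graph encoding when $\eta$ is injective, and the relational encoding otherwise. In both cases there are
$O(N)$ vertices.

\paragraph{The network.}
We define functions $F_{\ell,r}$ of variables indexed by $S_{\ell,r}$. Let $F_{0,r}$ be the indicator of consistency
for source $r$. To obtain $F_{\ell,r}$, multiply $\prod_{r'}F_{\ell-1,r'}$ by the indicator of consistency for the
inner gate $(\ell,r)$, and sum over the variables in $I_{\ell,r}\setminus S_{\ell,r}$. By~\eqref{eq:rule},
$F_{\ell,r}\in\cE_\ell$.

By induction and~\eqref{eq:gate}, $F_{\ell,r}$ is non-negative, and it is positive only on tuples whose functionals
give $z_{\ell,r}$ the value $0$. It is positive on the zero vertices of $G$. Thus the product of $\prod_rF_{d,r}$ with
the indicator of consistency for the top gate vanishes on $H$ and has a positive sum on $G$. So $d$ layers suffice.

\paragraph{The rounds.}
For a set $X$ of states, write $z_X$ for their sum. The support of a vector is the set of cells in which it has a
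non-zero component.

\begin{observation}\label{obs:sparse}
Let $X$ be a non-empty set of at most $2K$ states.
\begin{enumerate}
\item[(a)] We have $z_X\neq0$. If $z_X$ is supported on at most $k$ cells, then $|X|\leq K$.
\item[(b)] If $z_X$ is supported on $\eta(I_{\ell,r})$, then $X$ contains only $z_{\ell,r}$ and states of level
$\ell-1$.
\end{enumerate}
\end{observation}
\begin{proof}
Different types do not cancel, so we can treat each type separately. States of one type have disjoint sets of
positions. If there are $m\geq1$ of them, then by~\eqref{eq:sparse} at least $ms-2\alpha(m-1)\geq m(s-2\alpha)>0$
cells are hit exactly once. This gives (a).

For (b), at most one state of the given type has a position in $I_{\ell,r}$. Let $Y_0$ consist of $I_{\ell,r}$ and the
positions of this state, if there is one. Then $Y_0$ lies in an interval of length $3k$. Let $Y_1$ consist of the $ms$
positions of the $m$ other states of this type. Their sum is supported on $\eta(Y_0)$, so every cell of
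$\eta(Y_1)\setminus\eta(Y_0)$ is hit at least twice. Hence $|Y|-|\eta(Y)|\geq ms/2$ for $Y=Y_0\cup Y_1$,
and~\eqref{eq:sparse} for $m+1$ intervals forces $m=0$. As $\eta$ is injective on $Y_0$, the remaining state has all its
positions in $I_{\ell,r}$.
\end{proof}

Duplicator keeps a threshold $\tau$, initially $d-1$. For $|B|\leq k$, let $\cX_\tau(B)$ consist of the sets $X$ with
$|X|\leq K$ and $z_X\in U_B$ that are made up of states of level at most $\tau$, together with either none or all of the
states of level $d$. Put $\beta(X):=0$ if none are included, and $\beta(X):=1$ otherwise. By
Observation~\ref{obs:sparse}(a), $\cX_\tau(B)$ is a vector space under symmetric difference, on which $X\mapsto z_X$ is
injective. Her invariant is
\[
\varphi(z_X)=\beta(X)\quad\text{for all }X\in\cX_\tau(B).
\]
It is preserved by decreasing $\tau$ and by passing to $B_0$. It can always be extended from $B_0$ to $B$, because
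$X\in\cX_\tau(B)$ and $z_X\in U_{B_0}$ imply $X\in\cX_\tau(B_0)$. While $\tau\geq0$, it takes care of the source and top
gates.

Suppose that the new set $B$ fills an inner gate $(\ell,r)$. Then $B=\eta(I_{\ell,r})$, and by
Observation~\ref{obs:sparse}(b) it fills no other inner gate.
\begin{itemize}
\item If $\ell\leq\tau$, the invariant gives $\varphi(u_\gamma)=0$.
\item If $\ell\geq\tau+2$, then $\cX_\tau(B)=\{\emptyset\}$, by Observation~\ref{obs:sparse}(b) and $j\geq2$. Since
$u_\gamma\notin U_{B_0}$, she can choose $\varphi(u_\gamma)=0$.
\item If $\ell=\tau+1$, she decreases $\tau$ by one and proceeds as in the previous case.
\end{itemize}
She can thus continue until the $d$th decrease. The first decrease needs $k$ moves. Successive decreases happen at sets
$\eta(I_{\ell,r})$ and $\eta(I_{\ell-1,r'})$. The second contains at least $j$ cells that are not in the first, because
$\eta$ is injective on $I_{\ell,r}\cup I_{\ell-1,r'}$. So she survives $k+j(d-1)-1$ moves, and
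Observation~\ref{obs:game} concludes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:counter}}
Put $j:=k-s$ and $g:=s-j=2s-k$, so that $1\leq j<s$. A graph has no room to list superlinearly many gates in the way we
just did. We therefore let a few gates be reused by many states, and keep the states apart by a code.

\paragraph{The counter.}
Let $q\geq s$ be a power of two. By means of binary expansions, identify the integers $0\leq c<q^g$ with $\Fb_q^g$. Let
$x(c)\in\Fb_q^s$ be the encoding of $c$ in a systematic Reed-Solomon code. Thus $x$ is linear, its first $g$ entries are
the digits of $c$, and distinct codewords agree in fewer than $g$ entries.

The \emph{label} of $c<q^g-1$ is the position $\lambda\in[g\log_2q]$ of its lowest zero bit. If $c$ has label $\lambda$,
then $x(c+1)=x(c)+\delta^\lambda$, where $\delta^\lambda:=x(2^\lambda-1)$. Having label $\lambda$ is a condition on each
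digit separately. So there are sets $D_{\lambda,i}\subseteq\Fb_q$ such that $c$ has label $\lambda$ if and only if
$x_i(c)\in D_{\lambda,i}$ for all $i\in[s]$.

\paragraph{The system.}
Let $Q:=2ks$. The \emph{phases} are the elements of $\Zb_Q$ and the \emph{positions} are the elements of $\Zb_{Qj}$. The
\emph{row} $i\in[s]$ of a position is its residue modulo $s$. For a phase $t$, let
\[
S_t:=\{tj+1,\ldots,tj+s\},\qquad I_t:=S_t\cup S_{t+1}=\{tj+1,\ldots,tj+k\}.
\]
For each row $i$ we build a cycle through nodes $e_{t,i}$, $t\in\Zb_Q$. Let $p$ and $p'$ be the positions of $S_t$ and
$S_{t+1}$ in row $i$. If $p=p'$, we join $e_{t,i}$ to $e_{t+1,i}$ by an edge named $(t,p)$. Otherwise we join them through
a new middle node, by edges $(t,p)$ and $(t,p')$. The edges with second component $p$ form a path $\pi_p$. Note that
$e_{t,i}$ lies on $\pi_p$ and on no other such path, and that for $p\neq p'$ the paths $\pi_p$ and $\pi_{p'}$ share only
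the middle node. The first edge on the way from $e_{0,i}$ to $e_{1,i}$ is called \emph{special}.

The space $U$ is a direct sum over the rows. The summand of a row is the direct sum of a space having the nodes of its cycle
as a basis, and a copy of $\Fb_q$. The component of a vector in the span of the nodes is its \emph{node part}. A position $p$
in row $i$ carries the following cells.
\begin{itemize}
\item If $p\notin I_0$, there is a cell $(p,x)$ for each $x\in\Fb_q$. Its space is spanned by the vectors $\nu+x$, for the
nodes $\nu$ of $\pi_p$.
\item If $p\in I_0$, there is a cell $(p,x,\lambda)$ for each label $\lambda$ and each $x\in D_{\lambda,i}$. Its space is
spanned by $\nu+x$ for the nodes $\nu$ of $\pi_p$ before the special edge, and $\nu+x+\delta_i^\lambda$ for those after it.
For $p\notin S_0$, all nodes count as being after it.
\end{itemize}
The space of a cell contains at most one vector with a given node part.

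There is one \emph{inner gate} for each phase $t\neq0$, and one for phase $t=0$ and each label $\lambda$. All have charge
$0$. The slots are indexed by $p\in I_t$. Slot $p$ consists of all cells at position $p$, restricted to label $\lambda$ if
$t=0$. Its port is the sum of the two ends of the edge $(t,p)$, plus $\delta_i^\lambda$ if this is the special edge of row $i$.
Hence $u_\gamma=\sum_i(e_{t,i}+e_{t+1,i})$, plus $\delta^\lambda$ if $t=0$.

For each integer $t$ with $-Q<t\leq Q(q^g-1)$, the \emph{state} $z_t$, of phase $t\bmod Q$, is
\[
z_t:=\sum_{i\in[s]}\bigl(e_{t\bmod Q,\,i}+x_i(\lceil t/Q\rceil)\bigr).
\]
Let $2d\leq Q(q^g-2)$. Write $\hat S_t$ and $\hat I_t$ for the intervals of integers defined like $S_t$ and $I_t$. To each
integer $p\in[2dj+s]$, in row $i$ say, we assign a cell $a_p$ at position $p\bmod Qj$. If $p\in\hat I_{cQ}$ for some $c$, it is
$(p,x_i(c),\lambda)$, where $\lambda$ is the label of $c$. Otherwise it is $(p,x_i(c))$, where $c$ is the common value of
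$\lceil t/Q\rceil$ over all $t$ with $p\in\hat I_t$.

By construction, for $0\leq t\leq 2d$ the $s$ summands of $z_t$ lie in the spaces of the cells $a_p$ with $p\in\hat S_t$. For
$0\leq t<2d$, the cells $a_p$ with $p\in\hat I_t$ fill an inner gate with $u_\gamma=z_t+z_{t+1}$.

Finally, we add two \emph{end gates} of arity $s$, for $t=0$ and $t=2d$. Their slots are the single cells $a_p$ with
$p\in\hat S_t$, and their ports are the summands of $z_t$. The first has charge $0$ and the second has charge $1$.

There are $O(q\log q)$ cells, each of bounded dimension and in boundedly many slots. So the graph encoding has $O(q\log q)$
vertices, and we can choose $q=\Theta(n/\log n)$. This allows every $d$ in the range of the lemma.

\paragraph{The network.}
Consider a clique over the cells $a_p$, $p\in\hat I_t$. Its functionals give $z_t$ and $z_{t+1}$ the same value. Indeed, they
satisfy~\eqref{eq:gate}, and in a row with two cells they agree on the common spanning vector at the middle node, whose
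contributions therefore cancel.

Let $F_0$ be the indicator of consistency for the first end gate. Obtain $F_{t+1}$ by multiplying $F_t$ with the indicator of
these cliques and summing over the first $j$ variables. Define $F'_{2d},\ldots,F'_d$ in the same way, going backwards from the
second end gate. Then $F_dF_d'\in\cE_d$ by~\eqref{eq:rule}. In $H$, the factor $F_d$ is positive only where $z_d$ has value $0$,
and $F'_d$ only where it has value $1$, so the product vanishes. In $G$ it is non-negative, and positive on the zero vertices. So
$d$ layers suffice.

\paragraph{The rounds.}
\begin{observation}\label{obs:counter}
Let $B$ be a set of at most $k$ cells.
\begin{enumerate}
\item[(a)] If $U_B$ contains a state of phase $t$, then $B$ occupies all positions of $S_t$. If it contains a vector with node
part $\sum_i(e_{t,i}+e_{t+1,i})$, then $B$ occupies all $k$ positions of $I_t$.
\item[(b)] The space $U_B$ contains at most two states. If it contains two, their phases are consecutive.
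\item[(c)] If $B$ fills an inner gate $\gamma$ and $U_B$ contains a state, then it contains two states $z_t,z_{t+1}$ whose sum is
$u_\gamma$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (a) holds because $e_{t,i}$ lies on only one path $\pi_p$.

For (b), let $z_t,z_{t'}\in U_B$. Since $j<s$, the inequality $|S_t\cup S_{t'}|\leq k$ forces their phases to be equal or
consecutive. Suppose that they are equal. Every row contains a cell of $B$, so at least $s-j=g$ rows contain exactly one. In such a
row the summands of $z_t$ and $z_{t'}$ lie in one cell and have the same node part, so they coincide. The two codewords agree in
$g$ entries, and therefore $t=t'$. As $Q>3$, part (b) follows.

For (c), $B$ has exactly one cell at each position of $I_t$, where $t$ is the phase of $\gamma$. By (a), a state $z\in U_B$ has
phase $t$ or $t+1$. If $t\neq0$, then $z+u_\gamma$ is the neighbouring state with the same counter value.

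Let $t=0$ and let $\lambda$ be the label of $\gamma$. By linearity of the code, one of $z$ and $z+u_\gamma$ equals
$\sum_i(e_{0,i}+x_i(c))$ for some $c$. We show that $c$ has label $\lambda$, so that the two vectors are $z_{cQ}$ and $z_{cQ+1}$.
If row $i$ of $B$ consists of one cell $(p,x,\lambda)$, then $x_i(c)=x$. Otherwise it consists of cells $(p,x,\lambda)$ and
$(p',x',\lambda)$, whose paths share only a middle node $\nu$. Write $e_{0,i}+x_i(c)$ as a sum of one vector from each. Their node
parts are either $e_{0,i}$ and $0$, or $e_{0,i}+\nu$ and $\nu$. In the first case $x_i(c)=x$. In the second case
$x_i(c)=\delta_i^\lambda+(x'+\delta_i^\lambda)=x'$. So $x_i(c)\in D_{\lambda,i}$ in all cases.
\end{proof}

Duplicator keeps thresholds $\tau_0$ and $\tau_1$, initially $d-1$ and $d+1$. The states $z_t$ with $t\leq\tau_0$ are
\emph{trusted} with value $0$, and those with $t\geq\tau_1$ are trusted with value $1$. Her invariant is that $\varphi$ gives every
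trusted state in $U_B$ its value.

This can always be extended from $B_0$ to $B$. By Observation~\ref{obs:counter}(a) and (b), there are at most two states to
consider, and if there are two, their sum is not in $U_{B_0}$. While $\tau_0\geq0$ and $\tau_1\leq2d$, the invariant takes care of
the end gates.

Suppose that the new set $B$ fills an inner gate $\gamma$. This gate is unique, and we apply Observation~\ref{obs:counter}(c).
\begin{itemize}
\item If $U_B$ contains two trusted states, they are $z_t$ and $z_{t+1}$ for some $t$. They have the same value, so
$\varphi(u_\gamma)=0$.
\item If it contains none, she chooses $\varphi(u_\gamma)=0$. This is possible because $u_\gamma\notin U_{B_0}$.
\item If it contains exactly one, then its two states are $z_{\tau_0},z_{\tau_0+1}$ or $z_{\tau_1-1},z_{\tau_1}$. She decreases
$\tau_0$ or increases $\tau_1$ by one, respectively, and proceeds as in the previous case.
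\end{itemize}
She can thus continue until one threshold changes for the $d$th time. Its first change needs $k$ moves. Successive changes happen at
gates of consecutive phases, whose positions differ in $j$ places. So she survives $k+j(d-1)-1$ moves, and
Observation~\ref{obs:game} concludes the proof.\qed

\subsection{Proof of the key lemma}\label{subsec:key}
Let $V$ be the vertex set, with $|V|\leq n$. For $s=1$ the claim is clear, since $\dim\cE_m^1\leq n$. For $s\geq2$ we use algebras
of matrices, now under matrix multiplication.

A unital $*$-algebra $\cA$ of $N\times N$ complex matrices is a direct sum of full matrix algebras, its \emph{blocks}. All minimal
projections in a block $b$ have the same rank $\rho(b)$, and $\sum_b\rho(b)\leq N$. Put
\[
\Psi(\cA):=\sum_b\rho(b)\log_2(2\rho(b))\leq N\log_2(2N).
\]
Let $\cA\subseteq\cA'$. A minimal projection in a block $b$ of $\cA$ is a sum of orthogonal minimal projections of $\cA'$, of which
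$m(b,b')$ lie in the block $b'$. We call $b'$ the \emph{heir} of $b$ if $m(b,b')=1$, if $m(\tilde b,b')=0$ for all
$\tilde b\neq b$, and if $\rho(b')>\rho(b)/2$. A block has at most one heir. The blocks of $\cA'$ that are not heirs are \emph{new}.
Orthogonality of matrices and tensors refers to the entrywise inner product.

\begin{observation}\label{obs:potential}
The ranks of the new blocks sum to at most $\Psi(\cA)-\Psi(\cA')$. Every non-zero $M\in\cA'$ that is orthogonal to $\cA$ has a
non-zero component in a new block.
\end{observation}
\begin{proof}
We have $\Psi(\cA)=\sum_{b'}\rho(b')\sum_bm(b,b')\log_2(2\rho(b))$. The inner sum is at least $\log_2(2\rho(b'))$. If $b'$ is new,
it is larger by at least $1$, because either $\sum_bm(b,b')\geq2$ or $\rho(b)\geq2\rho(b')$ for the only relevant $b$.

Taking the component in an heir $b'$ of $b$ maps $b$ onto $b'$ and annihilates the other blocks of $\cA$. So some $A\in\cA$ has the
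same components as $M$ in all heirs. If $M$ has no other components, then $0=\tr(A^*M)=\tr(M^*M)$.
\end{proof}

In particular, an increasing chain of such algebras grows at most $O(N\log N)$ times. We also use that a space of matrices containing
the identity generates its algebra by products of length at most $N^2$, and hence after $O(\log N)$ squarings.

\paragraph{Integer exponents.}
Let $h:=\min\{k-s,\lfloor s/2\rfloor\}$. Write $f\in\cE_m^s$ as $f(\bar c,\bar x,\bar y)$ with $\bar x,\bar y\in V^h$. View it as a
block diagonal matrix indexed by $V^{s-h}$, with entry $f(\bar c,\bar x,\bar y)$ in row $(\bar c,\bar x)$ and column
$(\bar c,\bar y)$. These matrices include the identity and are closed under adjoints. A product of two of them uses $s+h\leq k$
variables.

By~\eqref{eq:rule}, the algebra $\cA_m$ that they generate satisfies $\cE_m^s\subseteq\cA_m\subseteq\cE^s_{m+\Lambda}$ for some
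$\Lambda=O(\log n)$. If $\cE^s_{m+\Lambda}\neq\cE^s_{m+\Lambda+1}$, then $\cA_m\neq\cA_{m+\Lambda+1}$. So $\cE_m^s$ grows at most
$O(n^{s-h}\log^2n)$ times, and $s-h=\max\{2s-k,\lceil s/2\rceil\}$. This proves the lemma, except when $s=2h+1$ and $k\geq3h+3$.

\paragraph{Half-integer exponents.}
Now let $s=2h+1\geq3$ and $k\geq3h+3$. We write members of $\cE_m^s$ as tensors $T(x,y,z)$ with $x\in V$ and $y,z\in V^h$. The plan
is to contract a tensor that has just been learnt with earlier ones along $z$. This gives matrices indexed by $V\times V^h$. If there
are many suitable earlier tensors, then $\Psi$ drops substantially for the algebra of such matrices.

Let $\Lambda=O(\log n)$ be large enough. Put $m_0:=0$, and let $m_{i+1}$ be the least $m>m_i+\Lambda$ with
$\cE^s_m\neq\cE^s_{m_i+\Lambda}$, as long as there is one. If $m_L$ is the last of these numbers, then it suffices to prove
$L=O(n^{h+1/2}\log^2n)$.

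Let $\cP_i$, $\cQ_i$ and $\cB_i$ be the matrix algebras, indexed by $V$, $V^h$ and $V\times V^h$, that are generated by the members of
$\cE_{m_i}$ with $2$, $2h$ and $2h+2$ arguments. Let $\cT_i$ be the $\cP_i\otimes\cQ_i\otimes\cQ_i$-module generated by
$\cE^s_{m_i}$. All four spaces are closed under entrywise conjugation, and $\cT_i$ is closed under swapping $y$ and $z$. Since
$3(h+1)\leq k$, rule~\eqref{eq:rule} shows that all four lie in $\cE_{m_i+\Lambda-1}$. Hence $\cT_i\subsetneq\cT_{i+1}$, and
\begin{equation}
\parbox{0.82\textwidth}{a product of members of the spaces with index $i$, written with at most $k$ variables and summed over some of
them, lies in the space of the appropriate shape with index $i+1$.}\tag{$\ddagger$}\label{eq:rule2}
\end{equation}
Call $i$ \emph{calm} if it is even, $2\leq i\leq L-2$, $\cP_{i-2}=\cP_{i+2}$ and $\cQ_{i-2}=\cQ_{i+2}$. All but $O(n^h\log n)$ even
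indices are calm, so it suffices to count the calm ones.

We follow the blocks of $\cQ_i$ over time. Link a block of $\cQ_i$ to its heir in $\cQ_{i+1}$ if their ranks have the same value of
$\lfloor\log_2(\cdot)\rfloor$. The maximal linked chains are called \emph{lines}, and each is \emph{alive} on an interval of indices.
For a line $\lambda$, choose minimal projections $q_{\lambda,i}$ in its blocks, with ranges decreasing in $i$. Let $q_\lambda$ be the
first of them and put $\rho_\lambda:=\rk q_\lambda$. Then $\rk q_{\lambda,i}>\rho_\lambda/2$ throughout.

A maximal chain of heirs starts in $\cQ_0$ or in a new block. The numbers $\rho_\lambda$ along it sum to at most three times its
initial rank. So Observation~\ref{obs:potential} gives
\begin{equation}
\textstyle\sum_\lambda\rho_\lambda=O(n^h\log n).\label{eq:lines}
\end{equation}

For calm $i$, the orthogonal complement of $\cT_{i-1}$ in $\cT_i$ is a non-zero $\cP_i\otimes\cQ_i\otimes\cQ_i$-module. It therefore
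contains a tensor $T_i\neq0$ fixed by $p_i\otimes q_{\lambda_i,i}\otimes q_{\mu_i,i}$, for some minimal projection $p_i\in\cP_i$ and
some lines $\lambda_i,\mu_i$ alive at $i$. By swapping $y$ and $z$ we may assume that $\mu_i$ ends no later than $\lambda_i$.

View $T_i$ as a matrix with rows indexed by $x$, and call $T_iT_i^*$ its $x$-marginal. By~\eqref{eq:rule2} and calmness, this marginal
lies in $p_i\cP_ip_i$, so it is a positive multiple of $p_i$. Likewise, the $y$- and $z$-marginals are positive multiples of
$q_{\lambda_i,i}$ and $q_{\mu_i,i}$. In particular, the vectors $T_i(x,\cdot,\cdot)$ span a subspace of
$\im q_{\lambda_i}\otimes\im q_{\mu_i}$ of dimension $\rk p_i$. We call it the row space of $T_i$.

\begin{observation}\label{obs:rows}
The row spaces of the $T_i$, for calm $i$, are pairwise orthogonal.
\end{observation}
\begin{proof}
For calm $i'<i$, the matrix $A:=T_iT_{i'}^*$ lies in $\cP_{i+1}=\cP_{i-1}$. So $AT_{i'}\in\cT_{i-1}$, and
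$0=\langle T_i,AT_{i'}\rangle=\tr(AA^*)$.
\end{proof}

For calm $i$, let $\cL_i$ be the set of lines $\lambda_{i'}$ with $i'<i$ calm and $\mu_{i'}=\mu_i$. These lines are alive at $i$,
because they end no earlier than $\mu_i$. Put $\Delta_i:=\Psi(\cB_{i-2})-\Psi(\cB_{i+1})$.

\begin{observation}\label{obs:partners}
For calm $i$, we have $\sum_{\lambda\in\cL_i}\rho_\lambda\leq2\Delta_i\rk p_i$.
\end{observation}
\begin{proof}
Let $\lambda=\lambda_{i'}\in\cL_i$ and $\mu=\mu_i=\mu_{i'}$. Put $T':=(1\otimes q_{\lambda,i}\otimes q_{\mu,i})T_{i'}$. Then
$T'\in\cT_{i-2}$, since $i'\leq i-2$ and $\cQ_i=\cQ_{i-2}$. By the form of the marginals of $T_{i'}$, each of the two commuting
projections retains more than half of $\|T_{i'}\|^2$. Hence $T'\neq0$. Define
\[
M\bigl((x,y'),(x',y)\bigr):=\sum_zT_i(x,y,z)\,\overline{T'(x',y',z)}.
\]
This uses $3h+2$ variables, so $M\in\cB_{i+1}$. The $z$-marginal of $T_i$ is $c\,q_{\mu,i}$ with $c>0$, and $q_{\mu,i}$ fixes $T'$ in
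its last factor. So $\|M\|^2=c\|T'\|^2>0$. For $A\in\cB_{i-2}$ we have $\langle M,A\rangle=\langle T_i,T''\rangle$, where
\[
T''(x,y,z):=\sum_{x',y'}T'(x',y',z)\,A\bigl((x,y'),(x',y)\bigr).
\]
By~\eqref{eq:rule2}, $T''\in\cT_{i-1}$. Hence $M$ is orthogonal to $\cB_{i-2}$.

By Observation~\ref{obs:potential}, $M$ has a non-zero component in a block $b$ of $\cB_{i+1}$ that is new relative to $\cB_{i-2}$.
Write $\bar q_\lambda$ for the entrywise conjugate of $q_{\lambda,i}$. The projection $p_i\otimes\bar q_\lambda$ lies in $\cB_{i+1}$
and satisfies $(p_i\otimes\bar q_\lambda)M=M$. So it dominates a minimal projection $w_\lambda$ of $b$. We assign $\lambda$ to $b$.

Now fix $b$, let $r:=\rho(b)$, and consider the lines assigned to $b$. Their projections $w_\lambda$ are equivalent in $b$. We can
therefore choose isometries $J_\lambda:\Cb^r\to\Cb^{V\times V^h}$ with $J_\lambda J_\lambda^*=w_\lambda$ and
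$J_\lambda J_{\lambda'}^*\in b$. Reshape $J_\lambda$ into a matrix $K_\lambda$ with rows indexed by $V^h$ and columns by
$V\times[r]$. Then
\[
(K_\lambda K_{\lambda'}^*)(y,y')=\sum_x(J_\lambda J_{\lambda'}^*)\bigl((x,y),(x,y')\bigr).
\]
By~\eqref{eq:rule2}, this matrix lies in $\cQ_{i+2}=\cQ_i$, and hence in $\bar q_\lambda\cQ_i\bar q_{\lambda'}$. The $\bar q_\lambda$
are minimal projections in distinct blocks of $\cQ_i$. So the matrix vanishes for $\lambda\neq\lambda'$, and it is a positive multiple
of $\bar q_\lambda$ for $\lambda=\lambda'$.

The rows of the $K_\lambda$ thus span pairwise orthogonal subspaces of $\im p_i\otimes\Cb^r$, of dimensions
$\rk q_{\lambda,i}>\rho_\lambda/2$. So the numbers $\rho_\lambda$ of the lines assigned to $b$ sum to at most $2\rho(b)\rk p_i$. It
remains to sum over the new blocks, using Observation~\ref{obs:potential}.
\end{proof}

We can now count the calm indices. The $\Delta_i$ sum to $O(n^{h+1}\log n)$, so only $O(n^{h+1/2}\log n)$ calm indices have
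$\Delta_i>\sqrt n$. Group the others according to $\mu:=\mu_i$ and $a:=\lfloor\log_2\rk p_i\rfloor$.

Let $i$ be the last index of a group. The row spaces for the other indices of the group have dimension at least $2^a$. They are
pairwise orthogonal by Observation~\ref{obs:rows}, and they lie in
$\bigl(\sum_{\lambda\in\cL_i}\im q_\lambda\bigr)\otimes\im q_\mu$. By Observation~\ref{obs:partners}, this space has dimension at most
$2^{a+2}\sqrt n\,\rho_\mu$. So the group has at most $1+4\sqrt n\,\rho_\mu$ members. Summing over the $O(\log n)$ values of $a$ and,
by~\eqref{eq:lines}, over $\mu$, we obtain $O(n^{h+1/2}\log^2n)$ calm indices. The Key Lemma follows.\qed

\section{Conclusion}\label{sec:conclude}
The factor $k-1$ between layers of $\igns{k}$ and rounds of $\wl{k}$ is optimal at sublinear depth, and it can be lowered as soon as
the depth is polynomially larger than the number of vertices. The optimal factor then descends in integer steps from $k-3$ to $1$.
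Each step marks the depth at which sums over a given number of indices stop contributing to the leading term.

Two questions remain. For graphs and $1<\alpha<k/3$, our results place the factor between $k-1-\lfloor(k+\alpha)/2\rfloor$ and the
upper bound of Theorem~\ref{thm:main}. These coincide for $k=4$, but not in general, and we do not know whether graphs allow a smaller
speed-up than structures of arity $k$. On the exceptional interval for $k=3h+2$, our argument for half-integer exponents is one
variable short of multiplying matrices indexed by $V^{h+1}$. We do not know whether the formula of Theorem~\ref{thm:main} is correct
there.

\end{document}
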